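# Approximation Limits of Per-Relay Power Minimization for Relay Beamforming with Subchannel Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—When every source-destination pair of a multi-channel amplify-and-forward network has a pre-assigned subchannel, the beamformers that minimize the largest relay power can be computed in polynomial time. We determine how far this extends when the subchannels are chosen together with the beamformers. Suppose that each pair selects one subchannel from a list, that pairs do not compete for subchannels, and that the signal-to-noise ratio (SNR) targets may be lowered by a factor $1-\delta$. Let $\Lambda(t)$ be the least $j$ with $j!\ge t$. We give a randomized polynomial-time algorithm whose power is within a factor $\Lambda(1/\delta)+4$ of the optimum for the original targets, for any numbers of pairs and relays. We prove that the factor $\Lambda(1/\delta)-c_0$ is NP-hard, where $c_0$ is an absolute constant. In the same setting, the max-min SNR under exact power budgets can be approximated within 6.03 dB, while 2.23 dB is NP-hard. If pairs compete for subchannels, every constant factor is NP-hard. However, an $\varepsilon$ fraction plus a constant number of spare subchannels in each frequency-flat subband restores the factor $(1+o(1))\Lambda(1/\delta)$ as $\delta\to0$.**

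***Index Terms*—Approximation algorithms, NP-hardness, per-relay power, relay beamforming, subchannel selection.**

## I. Introduction

In a multi-channel relay network, orthogonal subchannels remove the interference among source-destination (S-D) pairs. The pairs remain coupled because each relay divides its power among them. Ramezani-Kebrya, Dong, Liang, Boudreau, and Casselman [1] studied this coupling for amplify-and-forward (AF) beamforming. They showed that minimizing the largest relay power under signal-to-noise ratio (SNR) targets has zero duality gap, and that bisection on this problem solves the max-min SNR problem.

These results take the subchannel of each pair as given. In a frequency-selective network, the subchannel determines which relays are useful to a pair, so one would like to optimize it too. Rounding a time-sharing solution at random overloads a few relays by a factor that grows with the network size.

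Coherent combining suggests a remedy: a pair can do without an overloaded relay that supplies only a small part of its received amplitude. We ask how much power a given SNR back-off can save in this way when *every* pair must be served.

### A. Contributions

The first three results concern networks in which pairs compete for relay power but not for subchannels. All guarantees are worst-case over the channels.

- We determine the best polynomial-time power ratio under a back-off $\delta$ up to an additive constant. It is $\Lambda(1/\delta)+O(1)$, where $\Lambda$ is the inverse factorial. The same expression is, unconditionally, the worst-case gap of a time-sharing relaxation.
- Without back-off, every constant power ratio is NP-hard. Against designs whose total destination noise is at most $\kappa$ times the receiver noise, the best ratio is $\Lambda(\kappa)+O(1)$.
- The max-min SNR problem has a $(4+\varepsilon)$-approximation, and the factor $1.672$ is NP-hard. Thus the two problems shown in [1] to be inverses of each other differ in approximability once subchannels are selected.
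- With competition for subchannels, we recover the leading term of the first result, and the factor $4+\varepsilon$, by using spare subchannels. Without spare subchannels this is NP-hard.

### B. Related Work

Beamforming under individual relay powers was solved for one pair in [2], and studied for several pairs on fixed subchannels in [1], [3]. Joint channel and power assignment through one relay is treated in [4], relay grouping for one pair in [5], and decode-and-forward relay selection in [6]. Time-sharing arguments give vanishing duality gaps when users spread over many subcarriers [7], whereas here each pair uses one. We know of no earlier guarantee for the present problem that is independent of the network size.

For $N$ relays, randomized rounding [8] gives a power ratio $O(\log N/\log\log N)$. Partial resampling [9] replaces $N$ by the largest total power of one pair, in units of the relay budget, which can still be $N$. Our bound replaces it by $1/\delta$. In max-min allocation, the rounding in [10] lets each user keep an $\Omega(1/\log\log N)$ fraction of a large bundle. Li [11] recently obtained the fraction $1/32$, less the largest item, with user-specific weights. Those results keep a small part of the value without exceeding the supply. We determine the supply needed to keep almost all of it.

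Our algorithms belong to the resampling and backtracking family of [12], [13], and the eviction of a subset with product weights is adapted from [9]. Jadbabaie, Saberi, and Sra [14] use insertions and deletions with determinantal probabilities for graph signing. Our rule for the max-min SNR is of that kind and removes cycles, as in [15]. Its constant 4 was suggested by [16].

Our hardness proof uses the partition systems of Feige [17], as adapted to congestion by Bhattacharya *et al.* [19]. Their systems have size $c^{O(c)}$ for congestion $c$. To obtain an additive constant, we reduce the set size to $c!\,c^{O(1)}$ and show that amplified relay noise forces a pair to use its whole set. The Poisson constant in Section IV arises as in concave coverage problems [20].

### C. Organization and Notations

Section II states the problems. Sections III and IV treat power minimization and SNR maximization. Section V considers contention for subchannels, and Section VI concludes.

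*Notation:* We write $[n]=\{1,\dots,n\}$. For $t>1$, $\Lambda(t)\triangleq\min\{j\in\mathbb N:j!\ge t\}$. Thus $\Lambda(t)\ge2$, and $\Lambda(t)\sim\ln t/\ln\ln t$ as $t\to\infty$. Vector and matrix inequalities are entrywise. An algorithm is *efficient* if it always returns a correct output and runs in expected polynomial time.

## II. System Model and Problem Formulation

### A. System Model

There are $M$ S-D pairs and $N$ AF relays, with single antennas, perfect channel knowledge, and no direct links. Subband $k$ consists of $B_k$ orthogonal subchannels that have the same channel coefficients. Pair $m$ has a list of subbands and uses one subchannel for both hops. A listed combination $o=(m,k)$ is an *option*, and $\mathcal O_m$ is the set of options of pair $m$. The model of [1] has $|\mathcal O_m|=1$.

An instance is *uncontended* if at most $B_k$ pairs list subband $k$, for every $k$. This holds when each pair selects within its own block of subchannels. Selecting an antenna or one of several listed relay clusters on a fixed subchannel has the same mathematical form.

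Let $h_{o,i}$ and $g_{o,i}$ be the first- and second-hop channels of relay $i$ under option $o$. Let $P_0$ be the source power, and let $\sigma_r^2$ and $\sigma_d^2$ be the relay and destination noise variances. A beam weight $w_i$ uses power $p_i=|w_i|^2(P_0|h_{o,i}|^2+\sigma_r^2)$. Co-phasing the relayed signals is optimal and gives

$$\mathrm{SNR}_o(\mathbf p)=\frac{\big(\sum_i a_{o,i}\sqrt{p_i}\big)^2}{1+\sum_i b_{o,i}p_i},\tag{1}$$

where

$$b_{o,i}\triangleq\frac{\sigma_r^2|g_{o,i}|^2}{\sigma_d^2(P_0|h_{o,i}|^2+\sigma_r^2)},\qquad a_{o,i}\triangleq\sqrt{\frac{P_0|h_{o,i}|^2b_{o,i}}{\sigma_r^2}}.$$

We call the denominator of (1) the *noise rise*. It is the normalized noise power plotted in [1, Fig. 4].

Any $a,b>0$ are realized by $P_0=\sigma_r^2=\sigma_d^2=1$, $|h|^2=a^2/b$, and $|g|^2=a^2+b$. In our constructions, an option *reaches* a set of relays if its channels vanish outside that set.

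### B. Problem Formulation

A *design* gives each pair an option $o_m\in\mathcal O_m$ and a power vector $\mathbf p_m\ge0$, with at most $B_k$ pairs on subband $k$. Its *power* is $\max_i\sum_m p_{m,i}$. For targets $\gamma_m>0$, the joint problem is

$$P^o\triangleq\min_{\text{designs}}\ \max_i\sum_m p_{m,i}\quad\text{subject to }\ \mathrm{SNR}_{o_m}(\mathbf p_m)\ge\gamma_m,\ m\in[M].\tag{2}$$

We assume that (2) is feasible and that the powers, channel power gains, and targets in the input are rational. A *$(C,\delta)$-approximation* is a design of power at most $CP^o$ in which every pair $m$ has SNR at least $(1-\delta)\gamma_m$.

## III. Minimizing Maximum Per-Relay Power Under an SNR Back-off

Our main result is the following pair of bounds.

***Proposition 1:*** For every $\delta\in(0,1)$, an efficient algorithm computes a $(\Lambda(1/\delta)+4,\ \delta)$-approximation on uncontended instances.

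*Proof:* See Appendix B.

***Proposition 2:*** There is an absolute constant $c_0$ such that, for every fixed $\delta\in(0,1)$ with $\Lambda(1/\delta)>c_0$, computing a $(\Lambda(1/\delta)-c_0,\ \delta)$-approximation on uncontended instances is NP-hard.

*Proof:* See Section III-C.

### A. The Time-Sharing Relaxation

For a budget $P$, we seek weights $x_o\ge0$ and power vectors $\mathbf p_o$ such that

$$\sum_{o\in\mathcal O_m}x_o=1\ \ \forall m,\qquad\sum_{o\text{ on subband }k}x_o\le B_k\ \ \forall k,\tag{3}$$

$$0\le p_{o,i}\le P\ \ \forall i,\qquad\mathrm{SNR}_o(\mathbf p_o)\ge\gamma_m,\qquad\text{for }o\in\mathcal O_m\text{ with }x_o>0,\tag{4}$$

$$\sum_o x_op_{o,i}\le P\ \ \forall i.\tag{5}$$

This system is feasible at $P=P^o$. With $y_{o,i}=x_o\sqrt{p_{o,i}}$, conditions (4) and (5) become the second-order cone constraints

$$0\le y_{o,i}\le x_o\sqrt P,\qquad\sum_i a_{o,i}y_{o,i}\ge\Big[\gamma_m\Big(x_o^2+\sum_i b_{o,i}y_{o,i}^2\Big)\Big]^{1/2},\qquad\sum_o\frac{y_{o,i}^2}{x_o}\le P.$$

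Fix a solution, delete the options with $x_o=0$, and choose the unit of power so that $P=1$. The share of relay $i$ in the received amplitude of option $o$ is

$$\mu_{o,i}\triangleq\frac{a_{o,i}\sqrt{p_{o,i}}}{\sum_j a_{o,j}\sqrt{p_{o,j}}},\qquad\sum_i\mu_{o,i}=1.$$

### B. The Rounding Algorithm

A *state* $S$ is a set of options with at most one option per pair.

**Algorithm 1** Rounding by admission and eviction

1. Set $S=\emptyset$.
2. Let $m$ be the first pair with no option in $S$. If there is none, return $S$.
3. Draw $o\in\mathcal O_m$ with probability $x_o$.
4. Apply a rule that depends only on $S$ and $o$. It either *admits* $o$ to $S$, or rejects $o$ and *evicts* a possibly empty set $J\subseteq S$. Go to Step 2.

Proposition 1 uses the following rule, with an integer parameter $r$.

**Rule A.** Call relay $i$ *busy* if $\sum_{o'\in S}p_{o',i}\ge r$.

- If $\sum_{i\text{ busy}}\mu_{o,i}\le\delta/2$, admit $o$.
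- Otherwise, draw a busy relay $i$ with probability proportional to $\mu_{o,i}$. Then evict an $r$-element set $J\subseteq S$, drawn with probability proportional to $\prod_{o'\in J}p_{o',i}$.

On termination, each $o\in S$ uses the powers $\mathbf p_o$, except that it switches off the relays that were busy at its latest admission.

The difficulty is to show that evictions do not undo the progress. For a set $J$ of options, let $x_J\triangleq\prod_{o\in J}x_o$.

***Lemma 1:*** Let $\Phi$ map the reachable states into $(0,1]$, with $\Phi(\emptyset)=1$, and let $\omega(o,J)\ge0$. Suppose that, given $S$ and $o$, every outcome of positive probability satisfies

$$\Pr[\text{admit}]\le\frac{\Phi(S\cup\{o\})}{\Phi(S)},\qquad\Pr[\text{reject and evict }J]\le\omega(o,J)\frac{\Phi(S\setminus J)}{\Phi(S)}.\tag{6}$$

Suppose also that, for some $z>1$ and $\theta<1$,

$$\frac1z+\sum_J\omega(o,J)\,x_J\,z^{|J|}\le\theta\quad\text{for every }o,\tag{7}$$

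where $J$ ranges over all sets of options. Then Algorithm 1 makes at most $(1+M\ln z)/(1-\theta)$ draws in expectation.

*Proof:* See Appendix A.

For Rule A, the sum in (7) averages over the relays with the weights $\mu_{o,i}$. This is why $N$ does not appear in Proposition 1.

### C. The Lower Bound

A *$D$-system* gives each pair a list of $D$-element subsets of $[N]$. Its *congestion* is the least possible maximum multiplicity of an element when one set is chosen from each list.

***Lemma 2:*** There is an absolute constant $c_1$ such that the following hold for every fixed integer $c\ge2$.

(a) For some $D\le c!\,c^{c_1}$, it is NP-hard to distinguish $D$-systems of congestion 1 from those of congestion at least $c$.

(b) For some $D\le c!\,c^{c_1}$, there is a $D$-system of congestion at least $c$ in which uniformly random choices cover every element once in expectation.

*Proof:* See Appendix C.

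A beamformer might avoid a congested relay by drawing slightly more power from the others. Amplified relay noise prevents this.

***Lemma 3:*** Let an option reach $D$ relays, each with $a^2=b=2c$. Put $\kappa_c=1+2cD$ and $\gamma=2cD^2/\kappa_c$. Unit power at these relays gives SNR $\gamma$ and noise rise $\kappa_c$. If $0\le\delta\le1/(1+2c\kappa_c)$, then any power vector with SNR at least $(1-\delta)\gamma$ uses power greater than $1-1/c$ at each of the $D$ relays.

*Proof:* See Appendix D.

*Proof of Proposition 2:* Turn each listed set of a $D$-system into a private subchannel of its pair that reaches this set. Use the gains and target of Lemma 3. The instance is uncontended and feasible.

There is an absolute integer $c_2$ such that $1+2c\kappa_c\le c!\,c^{c_2}$ whenever $c\ge2$ and $D\le c!\,c^{c_1}$. Set $c_0=c_2+2$. For $t$ with $\Lambda(t)>c_0$, take $c=\Lambda(t)-1-c_2\ge2$. Then

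$$1+2c\kappa_c\le c!\,c^{c_2}\le(c+c_2)!=(\Lambda(t)-1)!<t.\tag{8}$$

With $t=1/\delta$, Lemma 3 applies. If the congestion is 1, then $P^o\le1$. If it is at least $c$, then every design meeting the lowered targets has power greater than $c(1-1/c)=\Lambda(1/\delta)-c_0$. The stated approximation would therefore decide the problem in Lemma 2(a). ∎

Applying the same construction to Lemma 2(b) gives an unconditional example. There, (3)–(5) is feasible with $P=1$, but every design meeting the lowered targets has power greater than $\Lambda(1/\delta)-c_0$. Appendix B rounds any solution of (3)–(5), so the worst-case gap of the relaxation on uncontended instances is also $\Lambda(1/\delta)+O(1)$.

### D. Exact SNR Targets

Letting $\delta$ be small in Proposition 2 shows that every constant ratio for (2) is NP-hard. The noise rise measures this difficulty. For $\kappa>1$, let $P^o_\kappa$ be the optimum of (2) over designs with noise rise at most $\kappa$ at every destination.

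***Corollary 1:*** On uncontended instances with $P^o_\kappa<\infty$, an efficient algorithm meets the targets $\gamma_m$ without back-off, using power at most $(\Lambda(\kappa)+9)P^o_\kappa$. For fixed $\kappa$ with $\Lambda(\kappa)>c_0$, doing so with power at most $(\Lambda(\kappa)-c_0)P^o_\kappa$ is NP-hard. In both statements, the noise rise of the output is unrestricted.

*Proof:* Add the cone constraints $\sum_i b_{o,i}y_{o,i}^2\le(\kappa-1)x_o^2$ to the relaxation. Put $j=\Lambda(\kappa)$ and $\delta=1/(\kappa(j+1))$, so that $\Lambda(1/\delta)\le j+1$. Round as in Appendix B and multiply all powers by $1+1/j$. The power ratio is at most $(j+5)(1+1/j)<j+9$.

If an option has SNR $A^2/\nu$ in the relaxation, with noise rise $\nu\le\kappa$, then its final SNR is at least

$$\frac{(1+1/j)(1-\delta)A^2}{1+(1+1/j)(\nu-1)}=\frac{(1-\delta)A^2}{\nu-1/(j+1)}\ge\frac{A^2}{\nu},$$

because $\nu\delta\le1/(j+1)$.

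For hardness, take $t=\kappa$ in (8) and $\delta=0$ in Lemma 3. Unit powers have noise rise $\kappa_c<\kappa$, so the proof of Proposition 2 applies to $P^o_\kappa$. ∎

### E. Complexity Analysis

The cone program has $O(N\sum_m|\mathcal O_m|)$ variables, and $P$ is found by bisection. With $r=\Lambda(1/\delta)+3$, Rule A needs at most $3(M+r)$ draws in expectation. Each costs $O(r(M+N))$ arithmetic operations, since $J$ can be sampled by the usual recursion for elementary symmetric polynomials.

We describe the algorithms with an exact solution of the relaxation. An approximate solution, computable in polynomial time, suffices. Options of negligible weight can be discarded, and a small excess in power can be removed using $\mathrm{SNR}_o(t\mathbf p)\ge t\,\mathrm{SNR}_o(\mathbf p)$ for $t\le1$. The errors are absorbed by the strict inequality $(1-\delta/2)^2>1-\delta$ and, in the next two sections, by $\varepsilon$.

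## IV. Maximizing Minimum SNR

Let $\gamma^o$ be the largest minimum SNR over designs of power at most a given budget $P$.

***Proposition 3:*** Consider uncontended instances.

(a) For every fixed $\varepsilon>0$, an efficient algorithm finds a design of power at most $P$ and minimum SNR at least $\gamma^o/(4+\varepsilon)$.

(b) Let $X$ be Poisson with mean 1. Approximating $\gamma^o$ within any constant factor below $(\mathbb E\sqrt X)^{-2}=1.6727\ldots$ is NP-hard.

*Proof:* See Appendix E.

For (a), we solve (3)–(5) with the largest feasible common target $\gamma\ge\gamma^o$ and normalize $P=1$. Put $\rho=4+\varepsilon$, and define

$$G_{o,o'}\triangleq\boldsymbol\mu_o^T\mathbf p_{o'}/\rho,\qquad\Phi(S)\triangleq\det(\mathbf I-\mathbf G_S),$$

where $\mathbf G_S$ is the principal submatrix indexed by $S$. We run Algorithm 1 with the following rule.

**Rule B.** Let $W=G_{o,o}+\mathbf G_{o,S}(\mathbf I-\mathbf G_S)^{-1}\mathbf G_{S,o}$. Admit $o$ with probability $\max\{0,1-W\}$. Otherwise, evict a sequence of distinct options $o_1,\dots,o_l\in S$, $l\ge0$, drawn with probability proportional to

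$$G_{o,o_1}G_{o_1,o_2}\cdots G_{o_l,o}\ \Phi(S\setminus\{o_1,\dots,o_l\}).\tag{9}$$

For $l=0$, the product is $G_{o,o}$.

On termination, let $\mathbf H=\rho^{-1}\sum_{o\in S}\mathbf p_o\boldsymbol\mu_o^T$ and $\mathbf u=(\mathbf I-\mathbf H)^{-1}\mathbf 1$. The final powers are

$$p'_{o,i}=p_{o,i}\min\Big\{1,\ \frac{\boldsymbol\mu_o^T\mathbf u}{\rho\,u_i}\Big\}.\tag{10}$$

## V. Effect of Contention for Subchannels

We now allow arbitrary lists. The benchmarks $P^o$ and $\gamma^o$ always refer to the original capacities $B_k$.

***Proposition 4:***

(a) For all fixed $C\ge1$ and $\delta\in[0,1)$, computing a $(C,\delta)$-approximation is NP-hard, even if all $B_k=1$. So is approximating $\gamma^o$ within a factor $C$.

(b) For every fixed $\varepsilon>0$, there is an integer $q$ with the following properties.

- If the output may place $\lceil(1+\varepsilon)B_k\rceil+q$ pairs on subband $k$, then a $(C,\delta)$-approximation can be computed efficiently, with $C=(1+o(1))\Lambda(1/\delta)$ as $\delta\to0$.
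- If it may place $3B_k+q$ pairs there, then the guarantee of Proposition 3(a) holds.

*Proof:* See Appendix F.

Part (a) is essentially the known hardness of min-max assignment [21]. We include a short derivation to show that some restriction on contention is necessary. The leading term of $C$ in part (b) is optimal, since spare subchannels do not help on the instances of Proposition 2.

## VI. Conclusions

Exact polynomial-time power minimization does not extend from fixed to selected subchannels unless P = NP. Without contention, the price of tractability is the inverse factorial of $1/\delta$, or of the noise rise, up to an additive constant. This price does not depend on the network size. We have not optimized $c_0$, which depends on the parallel repetition theorem. The best factor for the max-min SNR remains open between $1.672$ and $4$.

## Appendix A: Proof of Lemma 1

Let $A(S)$ be the set of pairs served by a state $S$. For $A\ne[M]$, let $m(A)$ be the first pair outside $A$. Define a matrix $T$ on sets of pairs by

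$$T(A,A\cup\{m(A)\})=1,\qquad T(A,A\setminus E)=\sum_{o\in\mathcal O_{m(A)}}x_o\sum_{\text{states }J:\,A(J)=E}\omega(o,J)x_J\quad(E\subseteq A).$$

All other entries, including the row of $[M]$, are zero. By (3) and (7),

$$\sum_{A'}T(A,A')z^{-|A'|}\le\theta z^{-|A|}.$$

Let $g_0$ be the indicator row vector of $\emptyset$, and let $g_{t+1}=g_tT$. Then $\sum_A g_t(A)z^{-|A|}\le\theta^t$.

Let $f_t(S)$ be the probability that a $t$-th draw occurs and leaves the state $S$, with $f_0$ the indicator of $\emptyset$. We claim that

$$f_t(S)\le x_S\,\Phi(S)\,g_t(A(S)).\tag{11}$$

This holds for $t=0$. For the induction step, fix a reachable state $S'$ and group its predecessors $S$ according to $A=A(S)$.

*Admission.* Here $S'$ and $A$ determine both $S$ and $o$, and $x_Sx_o=x_{S'}$. By (6), the contribution to $f_{t+1}(S')$ is at most $x_{S'}\Phi(S')g_t(A)$.

*Rejection.* Here $S=S'\cup J$ with $A(J)=A\setminus A(S')$, and $x_S=x_{S'}x_J$. Summing (6) over $o$ and $J$ bounds the contribution by $x_{S'}\Phi(S')g_t(A)T(A,A(S'))$.

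Summing over $A$ proves (11) for $t+1$.

By (3), the weights $x_S$ of all states with a given $A(S)$ sum to 1. Since $\Phi\le1$, a $t$-th draw occurs with probability at most $\sum_A g_t(A)\le z^M\theta^t$. The expected number of draws is therefore at most

$$\int_0^\infty\min\{1,z^M\theta^t\}\,dt=\frac{1+M\ln z}{\ln(1/\theta)}\le\frac{1+M\ln z}{1-\theta}.\qquad∎$$

## Appendix B: Proof of Proposition 1

Take a solution of (3)–(5) with $P\le P^o$, and normalize $P=1$. Use Rule A with $r=j+3$, where $j=\Lambda(1/\delta)\ge2$. The subband capacities hold because the instance is uncontended.

*SNR.* An admitted option loses at most a $\delta/2$ fraction of its amplitude, and its noise rise does not increase. Its SNR is at least $(1-\delta/2)^2\gamma_m>(1-\delta)\gamma_m$.

*Power.* Among the final options that use relay $i$, consider the one admitted last. All the others were in the state at that moment, and relay $i$ was not busy. Their powers at $i$ thus sum to less than $r$. By (4), the total is less than $r+1=j+4$.

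*Termination.* Let $e_r$ be the $r$-th elementary symmetric polynomial. If numbers in $[0,1]$ have sum at least $r$, then $e_r\ge1$. To see this, move two fractional entries apart, preserving their sum, until one reaches 0 or 1. Their product decreases, so $e_r$ does not increase. Eventually at most one entry is fractional, and then at least $r$ entries equal 1.

In a rejection, the normalizing constant for the relay is greater than $\delta/2$, and that for $J$ is at least 1. Hence (6) holds with $\Phi\equiv1$ and

$$\omega(o,J)=\frac2\delta\sum_i\mu_{o,i}\prod_{o'\in J}p_{o',i}\quad\text{for }|J|=r,$$

with $\omega=0$ otherwise. By (5),

$$\sum_J\omega(o,J)x_Jz^{|J|}\le\frac{2z^r}{\delta}\sum_i\mu_{o,i}\frac{\big(\sum_{o'}x_{o'}p_{o',i}\big)^r}{r!}\le\frac{2z^r}{\delta\,r!}.\tag{12}$$

Take $z=1+1/r$, so that $z^r<e$. Since

$$\delta\,r!\ge(j+1)(j+2)(j+3)\ge10(j+4)=10(r+1),$$

the left side of (7) is at most $1-(1-e/5)/(r+1)<1-0.45/(r+1)$. As $r\ge5$, Lemma 1 gives at most $(1+M/r)(r+1)/0.45\le3(M+r)$ draws in expectation. ∎

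## Appendix C: Proof of Lemma 2

Put $n=c^2$.

*1) A family of maps.* For $R\ge n$, let $L=\lceil6\,c!\,n\ln(nR)\rceil$. There is a multiset $\mathcal F$ of $nL$ maps $[R]\to[n]$ with two properties.

- (F1) For all $l\in[R]$ and $j\in[n]$, exactly $L$ maps have $f(l)=j$.
- (F2) For all distinct $l_1,\dots,l_n\in[R]$ and all $j_1,\dots,j_n\in[n]$, some $f\in\mathcal F$ has $f(l_t)=j_t$ for at least $c$ indices $t$.

Indeed, a uniformly random map has exactly $c$ such agreements with probability

$$\binom nc n^{-c}\Big(1-\frac1n\Big)^{n-c}\ge\frac1{c!}\Big(1-\frac{c(c-1)}{2n}\Big)\frac1e>\frac1{6\,c!}.$$

There are at most $(nR)^n$ requirements in (F2), so $L$ independent maps satisfy all of them with positive probability. Replacing each map by its $n$ shifts modulo $n$ gives (F1).

*2) Proof of (b).* Take $R=n$ and ground set $\mathcal F$. Pair $m\in[n]$ lists the sets $\{f:f(m)=j\}$, $j\in[n]$. They have size $L\le c!\,c^{O(1)}$ and partition $\mathcal F$, so uniform choices cover each element once in expectation. By (F2), the congestion is at least $c$.

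*3) Label cover.* We use the following consequence of the gap hardness of 3SAT-5 [17, Sec. 2] and parallel repetition [18]. There is an absolute $\alpha\in(0,1]$ such that the following problem is NP-hard for every fixed integer $s\ge1$.

The input is a simple bipartite graph with left degree $3^s$ and right degree $5^s$, with a map $\pi_{m,u}:[7^s]\to[2^s]$ on each edge $(m,u)$. A labeling satisfies that edge if the map sends the label of $m$ to the label of $u$. One must distinguish the *yes* case, in which some labeling satisfies all edges, from the *no* case, in which every labeling satisfies at most a $2^{-\alpha s}$ fraction.

Take $s=\lceil3\alpha^{-1}\log_2n\rceil$ and $R=2^s\ge n$. Identify the neighbors of each right vertex $u$ with the field of $5^s$ elements, and fix distinct field elements $\zeta_1,\dots,\zeta_n$. For each $u$ and all field elements $\xi$ and $\eta\ne0$, form the *tuple* whose $j$-th entry is the neighbor $\xi+\eta\zeta_j$. The entries of a tuple are distinct, and each left vertex lies in exactly $\Delta=3^sn(5^s-1)$ tuples.

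Under a labeling of the left vertices, call a tuple at $u$ *colliding* if two of its entries project to the same label at $u$. In the no case,

$$\text{at most a }1/(2n)\text{ fraction of the tuples are colliding.}\tag{13}$$

To prove this, let $\phi_u$ be the largest fraction of neighbors of $u$ with a common projected label. Giving each $u$ that label shows that the average of $\phi_u$ is at most $2^{-\alpha s}\le n^{-3}$. Two fixed positions of a random tuple at $u$ form a uniform pair of distinct neighbors, so they collide with probability at most $\phi_u$. A union bound over the $\binom n2$ pairs of positions gives (13).

*4) Proof of (a).* The S-D pairs are the left vertices. The elements are all $(\tau,f)$, with $\tau$ a tuple and $f\in\mathcal F$. For each label $\ell\in[7^s]$, pair $m$ lists the set

$$\{(\tau,f):\ m\text{ is the }j\text{-th entry of a tuple }\tau\text{ at }u,\text{ and }f(\pi_{m,u}(\ell))=j\}.\tag{14}$$

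By (F1), every such set has size $D=\Delta L$. Since $s=O(\log c)$, we have $D\le c!\,c^{O(1)}$. For fixed $c$, the family $\mathcal F$ is fixed, so the reduction is deterministic and polynomial.

In the yes case, use a labeling that satisfies all edges. All entries of a tuple $\tau$ project to one label $l$, so $(\tau,f)$ is covered only by the entry in position $f(l)$. The congestion is 1.

In the no case, every choice of labels leaves a non-colliding tuple $\tau$, by (13). Apply (F2) to its projected labels with $j_t=t$. Some element $(\tau,f)$ is then covered at least $c$ times. ∎

## Appendix D: Proof of Lemma 3

The values at unit power follow from (1). Put $Y=2c$ and $v_i=\sqrt{p_i}$, and let $\bar v>0$ be the mean of $v_i$ over the $D$ relays. By (1),

$$\frac D{\mathrm{SNR}}=1+\frac Q{DY},\qquad Q\triangleq\frac{1+Y\sum_i(v_i-\bar v)^2}{\bar v^2}.$$

Since $D/\gamma=\kappa_c/(DY)$, the SNR assumption gives

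$$Q\le\frac{\kappa_c}{1-\delta}-DY=1+\frac{\kappa_c\delta}{1-\delta}\le1+\frac1Y.$$

For each $i$, the Cauchy–Schwarz inequality applied to $\bar v=v_i+(\bar v-v_i)$ gives

$$\bar v^2\le\Big(p_i+\frac1Y\Big)\big(1+Y(\bar v-v_i)^2\big)\le\Big(p_i+\frac1Y\Big)Q\,\bar v^2.$$

Hence $p_i\ge1/Q-1/Y>1-2/Y=1-1/c$. ∎

## Appendix E: Proof of Proposition 3

*1) Rule B is well defined.* Call $S$ *stable* if $\mathbf G_S$ has spectral radius below 1. In that case $(\mathbf I-\mathbf G_S)^{-1}\ge0$, $\Phi(S)>0$, and all subsets of $S$ are stable. The Schur complement formula gives

$$\Phi(S\cup\{o\})=\Phi(S)(1-W),\qquad W\ge0.\tag{15}$$

Thus $\Phi$ is nonincreasing on stable sets and takes values in $(0,1]$.

If $W<1$, block inversion shows that $(\mathbf I-\mathbf G_{S\cup\{o\}})^{-1}\ge0$. Multiplying this inverse by $\mathbf 1$ gives a positive vector $\mathbf v$ with $\mathbf G_{S\cup\{o\}}\mathbf v=\mathbf v-\mathbf 1<\mathbf v$. So $S\cup\{o\}$ is stable, and hence all reachable states are stable.

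Fix $o$. For a stable set $U$ containing neither $o$ nor $o'$, let $Z(o',U)$ be the sum of

$$G_{o',o_1}G_{o_1,o_2}\cdots G_{o_l,o}\,\Phi(U\setminus\{o_1,\dots,o_l\})$$

over all sequences of distinct elements of $U$. Then

$$Z(o',U)=-\det\begin{bmatrix}-G_{o',o}&-\mathbf G_{o',U}\\-\mathbf G_{U,o}&\mathbf I-\mathbf G_U\end{bmatrix}=\Phi(U)\big[G_{o',o}+\mathbf G_{o',U}(\mathbf I-\mathbf G_U)^{-1}\mathbf G_{U,o}\big].$$

The first equality groups the permutations by their cycle through the first index, and the second is the Schur complement formula. In particular, the weights (9) sum to $\Phi(S)W$. The recursion

$$Z(o',U)=G_{o',o}\Phi(U)+\sum_{o''\in U}G_{o',o''}Z(o'',U\setminus\{o''\})$$

allows the sequence to be sampled one entry at a time in polynomial time.

*2) Termination.* By (15), the first condition in (6) holds. A given sequence is evicted with probability equal to its weight (9) times $\min\{1,W\}/(\Phi(S)W)\le1/\Phi(S)$. So the second condition holds when $\omega(o,J)$ is the sum of $G_{o,o_1}\cdots G_{o_l,o}$ over the orderings of $J$.

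By (4) and (5), $G_{o',o}\le1/\rho$ and $\sum_{o''}x_{o''}G_{o',o''}\le1/\rho$ for every $o'$. Bound the last factor of each product by $1/\rho$, and sum successively over $o_l,\dots,o_1$. With $z=2$, the left side of (7) is at most

$$\frac12+\sum_{l\ge0}\frac{2^l}{\rho^{l+1}}=\frac12+\frac1{2+\varepsilon}<1.\tag{16}$$

Lemma 1 now gives $O(M)$ expected draws for fixed $\varepsilon$.

*3) Power and SNR.* The matrices $\mathbf H$ and $\mathbf G_S$ have the same nonzero eigenvalues. Therefore $\mathbf u\ge\mathbf 1$ and $\mathbf H\mathbf u\le\mathbf u$. By (10), relay $i$ uses power at most $(\mathbf H\mathbf u)_i/u_i\le1$.

Fix $o\in S$ and let $t_i=\rho u_i/(\boldsymbol\mu_o^T\mathbf u)$, so that $\sum_i\mu_{o,i}t_i=\rho$. For all $t>0$,

$$\min\{1,t^{-1/2}\}\ge\frac1{\sqrt\rho}\Big(\frac32-\frac t{2\rho}\Big).$$

Indeed, the right side is a tangent of the convex function $t^{-1/2}$ and is at most $3/(2\sqrt\rho)<1$. Averaging over $t=t_i$ with weights $\mu_{o,i}$ shows that (10) keeps at least a $\rho^{-1/2}$ fraction of the amplitude. The noise rise does not increase, so the SNR is at least $\gamma/\rho$. This proves (a).

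*4) Hardness.* Use the sets (14), now with $\mathcal F$ the set of all maps $[R]\to[n]$. They have size $D=\Delta|\mathcal F|/n$. There are $M\Delta/n$ tuples, so $N=MD$. Make each set a private subchannel that reaches it, with $a=1/D$ and $b=1/(nD)$, and let $P=1$. In the yes case, unit powers give $\gamma^o\ge n/(n+1)$.

In the no case, consider any design of power at most 1. Let $d_i$ be the number of selected sets that contain relay $i$. By (1) and the Cauchy–Schwarz inequality at each relay,

$$\min_m\sqrt{\mathrm{SNR}_m}\le\frac1{MD}\sum_i\ \sum_{m:\,o_m\text{ reaches }i}\sqrt{p_{m,i}}\le\frac1N\sum_i\sqrt{d_i}.$$

For a non-colliding tuple $\tau$ and a uniform $f$, the multiplicity $d_{(\tau,f)}$ is distributed as $X_n\sim\mathrm{Binomial}(n,1/n)$. For every tuple its mean is 1, so its mean square root is at most 1. By (13),

$$\sqrt{\gamma^o}\le\mathbb E\sqrt{X_n}+\frac1{2n}.$$

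As $n\to\infty$, the right side tends to $\mathbb E\sqrt X=e^{-1}\sum_{j\ge1}\sqrt j/j!=0.77319\ldots$. Taking a large fixed $n$ proves (b). ∎

## Appendix F: Proof of Proposition 4

*(a)* Take a $D$-system from Lemma 2(a), with $c>2C/(1-\delta)$. For each list entry $V=\{i_1,\dots,i_D\}$, create subbands $(V,0),\dots,(V,D)$ of capacity 1, and $D$ auxiliary pairs.

- The original pair that owns $V$ lists $(V,0)$, on which it reaches one private relay.
- The $j$-th auxiliary pair lists $(V,j-1)$, on which it reaches one private relay, and $(V,j)$, on which it reaches only relay $i_j$.

All nonzero gains are $a=b=1$, and all targets are $1/2$.

Suppose the congestion is 1. Put the $j$-th auxiliary pair on $(V,j)$ if $V$ is selected, and on $(V,j-1)$ otherwise. No relay serves two pairs, so unit powers meet all targets.

Conversely, an original pair on $(V,0)$ forces the $j$-th auxiliary pair onto $(V,j)$ for every $j$, by induction. If the congestion is at least $c$, then in every design some relay is the only relay of $c$ pairs. With power at most $C$, one of them has SNR at most $C/c<(1-\delta)/2$. With power at most 1, one of them has SNR at most $1/c<1/(2C)$. Both claims follow.

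*(b)* For $\beta>1$, let $B'_k=\lceil\beta B_k\rceil+q$. Add the following test before Rule A or B. If the subband $k$ of the drawn option already holds $B'_k$ options of $S$, reject the draw and evict $q$ of them uniformly at random. This enforces the capacities $B'_k$ and does not affect the power and SNR arguments.

Under both rules, $\Phi(S\setminus J)\ge\Phi(S)$. So (6) remains valid if we add $\binom{B'_k}q^{-1}$ to $\omega(o,J)$ for each $q$-element set $J$ of options on the subband of $o$. By (3), the left side of (7) increases by at most

$$\frac{z^qB_k^q}{q!}\binom{B'_k}q^{-1}\le\Big(\frac z\beta\Big)^q.\tag{17}$$

For Rule A, take $\beta=1+\varepsilon$, $z=1+\varepsilon/2$, and $\psi=1-1/z$. Choose $q$ so that (17) is at most $\psi/4$. Let $r$ be the least positive integer with $2z^r/(\delta\,r!)\le\psi/4$. By (12), condition (7) holds with $\theta=1-\psi/2$. By Stirling's formula, the power ratio $r+1$ is $(1+o(1))\Lambda(1/\delta)$ for fixed $\varepsilon$.

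For Rule B, take $\beta=3$ and $z=2$. Choose $q$ so that $(2/3)^q$ is less than the slack in (16). Lemma 1 applies in both cases, and the larger of the two values of $q$ serves for both. ∎
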